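# Lattice Unlearning: A Coulomb Law for Deletions from the Gaussian Perturbed Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Move each site of $\mathbb Z^d$, $d\ge3$, by an independent $\mathcal N(0,\sigma^2I_d)$ vector and erase the labels. Peres and Sly proved that above a critical value $\sigma_c$, the deletion of a point cannot be detected with certainty. Their proof bounds the likelihood ratio only for large $\sigma$, and only in one direction. We determine the cost of deletion, up to constants, for every $\sigma>\sigma_c$. At each fixed order $\alpha\ge 1$, both Rényi divergences between the original and the depleted process are comparable to the Coulomb energy of the deleted set. The worst case over $k$ deletions is $\Theta(\alpha^{2/d}k^{1+2/d})$. In particular, the second moment threshold equals $\sigma_c$. We also show that the points outside a ball of radius $r$ predict the number inside with optimal mean square error $\Theta(r^{d-2})$. The proofs build on the two-sided Rényi contraction behind Langevin unlearning.

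## 1 Introduction

Some random configurations keep an exact count of their points. In the Ginibre ensemble, the points outside a disc determine how many lie inside [1], so a missing point can always be detected. A Poisson process behaves in the opposite way: after a deletion, its law is absolutely continuous with respect to the original law. Holroyd and Soo [2] call this property *deletion tolerance*. The Gaussian perturbed lattice shows both behaviors. It is never tolerant for $d\le2$ [2]. For $d\ge3$, Peres and Sly [3] found a critical value $\sigma_c$ such that a deletion is detectable below $\sigma_c$ and tolerated above it.

Absolute continuity does not say how much evidence a deletion leaves, or how the evidence accumulates over many deletions. For large $\sigma$, the argument of [3] bounds the second moment of the likelihood ratio of one deletion. The rest of the tolerant phase is handled by monotonicity and a zero-one law, which give no estimate. One might expect the second moment to diverge before $\sigma_c$ is reached. The argument goes through a polymer partition function, and for the standard directed polymer the second moment diverges strictly inside the weak disorder phase [4, 5]. This leaves open the problem of supercritical sharpness for the transition: *is the whole phase $\sigma>\sigma_c$ quantitatively tolerant, and what does a deletion cost there?*

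### 1.1 Our Contributions

We solve this problem with an idea from machine unlearning. Chien, Wang, Chen and Li [6] certify a deletion by bounding the Rényi divergence in both directions. To do so, they track the log-Sobolev constant of each of the two laws being compared while noise is added. They call the resulting decay *privacy recuperation*. The idea suits the perturbed lattice well. With or without deletions, the process is an image of a Gaussian product measure with log-Sobolev constant $\sigma^2$.

For every $\sigma>\sigma_c$ we prove the following.

1. The likelihood ratio of any finite deletion has all positive and negative moments. Its logarithm, for one deletion, has tails $\exp(-\Theta(x^{1+d/2}))$.
2. At each fixed order, both Rényi divergences for deleting a set $S$ are comparable to $\sum_{u,v\in S}(1+|u-v|)^{2-d}$.
3. The worst set of $k$ deletions costs $\Theta(\alpha^{2/d}k^{1+2/d})$, uniformly in $k$ and the order $\alpha$.
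4. For predicting the number of points in a large ball from the points outside, no measurable rule beats a linear statistic by more than a constant factor.

Recuperation turns non-singularity at one noise level into a finite two-sided divergence, of order slightly above one, at any higher level. This order does not depend on the number of deleted points. A correlation inequality for matchings then trades many deletions at low order for one deletion at high order. Finally, a finite *reverse* second moment gives a Dirichlet energy estimate, from which the Coulomb law follows. The reverse direction emphasized in [6] is therefore needed even for our forward bounds.

### 1.2 Related Works

**Rigidity and tolerance.** The closest work is [3], whose second moment argument uses the unpredictable paths of [7]. Later papers treat uniform perturbations [8], projected lattices [9] and related spectra [10]. These results decide whether rigidity or tolerance holds. We know of no earlier moment bound valid down to $\sigma_c$, and of no earlier proof of the rates above at any $\sigma$. The linear predictor in item 4 is the standard one from [1, 2], and the matching lower bound is new.

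**Rényi contraction under noise.** The analysis in [6] builds on [11, 12, 13] and starts from a finite divergence of order above one. We start from non-singularity alone, so we let the order cross one as noise is added. The Gaussian inequality that results is Borell's reverse hypercontractivity [14], derived by the method of Gross [15]; see also [16]. Using noise to turn a transport bound into a divergence bound is familiar from [17].

**Statistical mechanics.** Our small increases of $\sigma$ play the role of sprinkling in the Grimmett–Marstrand theorem [18]. The path switching in Appendix G is due to Heilmann and Lieb [19]. Our symmetric spreading of sites resembles isotropic averaging for Coulomb gases [20]. The cost $r^{d+2}$ in our lower bound is familiar from large charge fluctuations [21].

Section 2 fixes notation and Section 3 states the results. All proofs are in the appendices.

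## 2 Preliminaries and Problem Setup

Fix $d\ge3$, and write $V=\mathbb Z^d$ and $t=\sigma^2$. A *dataset* $U$ is a multiset of lattice sites obtained from $V$ by finitely many insertions and deletions. We write $U+A$ and $U-S$ for these operations, and $nS$ for $n$ copies of $S$.

Give each element $u\in U$ an independent standard Gaussian vector $G_u$, and put
$$X_u=u+\sqrt t\,G_u,\qquad \Pi=\sum_{u\in U}\delta_{X_u}.$$
Let $\nu_U^t$ be the law of $\Pi$ on the space $\Omega$ of counting measures $\xi$ with $\int e^{-|x|}\xi(dx)<\infty$. Let $K_\tau$ be the Markov kernel on $\Omega$ that moves each point by an independent $\mathcal N(0,\tau I_d)$ vector. Then $\nu_U^sK_{t-s}=\nu_U^t$.

Unless stated otherwise, $\Pi$ and expectations on $\Omega$ refer to the dataset $V$. We write $\nu(F)=\int F\,d\nu$, and $B(r)$ for the ball of radius $r$ at the origin. Positive constants $c,C$ may change from line to line. They depend only on $d$ and the noise levels involved.

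**Definition 2.1 (Log-Sobolev inequality).** A probability measure $\mu$ on $\mathbb R^n$ satisfies $t$-LSI if, for all smooth $g>0$,
$$\operatorname{Ent}_\mu(g):=\mu(g\log g)-\mu(g)\log\mu(g)\le\frac t2\,\mu\big(|\nabla g|^2/g\big).$$

The measure $\mathcal N(x,tI_n)$ satisfies $t$-LSI [15], and hence the Poincaré inequality $\operatorname{Var}(g)\le t\,\mathbb E|\nabla g|^2$.

### 2.1 Measuring the Cost of a Deletion

**Definition 2.2 (Rényi difference).** Let $h$ be the density of the absolutely continuous part of $Q$ with respect to $P$. For $\alpha>1$, set
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P\,h^{1-\alpha},$$
and let $D_1$ be the Kullback–Leibler divergence. As in [6], the Rényi difference is $d_\alpha(P,Q)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$. The *overlap* is $\operatorname{ov}(P,Q)=\mathbb E_P\min(1,h)=1-\mathrm{TV}(P,Q)$.

The divergence $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under Markov kernels [22].

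**Theorem 2.3 ([3, Theorem 1.3] and [2, Theorem 1]).** There is $t_c=\sigma_c^2\in(0,\infty)$ with the following properties. If $t<t_c$, then $\nu^t_{V-\{0\}}$ and $\nu_V^t$ are mutually singular. If $t>t_c$, then $\nu^t_{V-S}\ll\nu_V^t$ for every finite $S\subset V$.

For $t>t_c$ we write $L_S=d\nu^t_{V-S}/d\nu^t_V$ and $L_0=L_{\{0\}}$.

**Definition 2.4 (Coulomb energy).** For finitely supported $\mu:V\to[0,\infty)$, let
$$\mathcal E(\mu)=\sum_{u,v}\frac{\mu(u)\mu(v)}{(1+|u-v|)^{d-2}},\qquad \mathcal E(S)=\mathcal E(\mathbf 1_S).$$

Summing over shells gives $|S|\le\mathcal E(S)\le C|S|^{1+2/d}$.

## 3 Lattice Unlearning: Main Results

### 3.1 Recuperation and General Idea

Our starting point is a form of privacy recuperation for infinite unlabeled configurations.

**Theorem 3.1 (Two-sided recuperation).** Let $0<s<t$, $\beta=\sqrt{s/t}$ and $\theta=1/\beta-1$. For all datasets $U,U'$,
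$$d_{1+\theta}(\nu_U^t,\nu_{U'}^t)\le\frac1{1-\beta}\log\frac1{\operatorname{ov}(\nu_U^s,\nu_{U'}^s)}.$$

Near $t_c$ there is little room for extra noise, so $\theta$ is small. What matters is that the same $\theta$ works for every pair of datasets. We show that $L_S^{\,n}$ is at most the reciprocal likelihood ratio for inserting $n$ copies of $S$. Similarly, $L_S^{-n}$ is controlled by deleting a set about $n$ times as large as $S$. A moment of order $\theta$ for these larger changes gives a moment of order $n\theta$ for $S$.

The Coulomb energy has a simple heuristic meaning. The vacancies can be refilled by moving the other points along a flow from infinity, and the Gaussian cost of that motion is the energy of the flow. The next theorem shows that this gives the right order throughout the tolerant phase.

### 3.2 Deletion Guarantees

**Theorem 3.2 (Upper bound).** Let $t>t_c$. For every finite nonempty $S\subset V$ and every $\alpha\ge1$,
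$$d_\alpha(\nu_V^t,\nu_{V-S}^t)\le C\min\Big\{\alpha\,\mathcal E(S),\ \alpha^{2/d}|S|^{1+2/d}\Big\}.$$

For comparison, the group privacy bound in [6] scales as $\alpha|S|^2$. Both exponents are smaller here, and neither can be improved.

**Theorem 3.3 (Lower bound).** Let $t>t_c$ and $\alpha\ge 1$. Let $D_\alpha(S)$ denote either $D_\alpha(\nu^t_{V-S}\|\nu^t_V)$ or $D_\alpha(\nu^t_V\|\nu^t_{V-S})$.

1. For every finite $S$, we have $D_\alpha(S)\ge c\,\mathcal E(S)$.
2. If $S_k$ consists of $k$ sites nearest to the origin, then $D_\alpha(S_k)\ge c\,\alpha^{2/d}k^{1+2/d}$.

**Corollary 3.4 (No intermediate phase).** For each $\alpha\in[1,\infty)$, both Rényi divergences for a single deletion are infinite when $t<t_c$ and finite when $t>t_c$. In the latter case, for all large $x$,
$$\exp(-Cx^{1+d/2})\le\mathbb P\big(|\log L_0|\ge x\big)\le\exp(-cx^{1+d/2}).$$

### 3.3 Predicting the Number of Points

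The variance of $\Pi(B(r))$ is of order $r^{d-1}$. The next result determines how much of it remains after the exterior is observed.

**Theorem 3.5 (Optimal prediction error).** Let $t>t_c$. For all large $r$,
$$c\,r^{d-2}\le\mathbb E\operatorname{Var}\Big(\Pi(B(r))\ \Big|\ \Pi|_{B(r)^c}\Big)\le C\,r^{d-2}.$$

Thus the mean square error has the order of the Newtonian capacity of the ball.

## 4 Conclusions and Future Directions

Above its critical noise level, the Gaussian perturbed lattice has a single quantitative regime, in which deletions cost their Coulomb energy. Two questions remain.

**The critical point.** Our argument always spends some extra noise. It would be interesting to decide tolerance at $t_c$ and to find how the constants behave as $t\downarrow t_c$.

**Other perturbations.** The switching inequality needs only independence of the points. The other steps use Gaussian noise. For heavy-tailed perturbations, we expect a Riesz energy to replace the Coulomb energy.

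## A Limitations

Our results do not cover $t=t_c$. The constants in Theorems 3.2 and 3.5 are not explicit, because they involve an overlap that Theorem 2.3 shows to be positive without estimating it. The problem we solve is left unanswered by [3], but is not stated there as a formal conjecture.

## B Standard Facts

Let $\Phi$ be the standard normal distribution function and $G$ a standard Gaussian vector.

**(F1) Maurey–Pisier inequality [23].** If $f$ is Lipschitz and $X\sim\mathcal N(x,tI_n)$, then
$$\mathbb E\,e^{f(X)-\mathbb Ef(X)}\le\mathbb E\,e^{\pi^2t|\nabla f(X)|^2/8}.$$

**(F2) Gaussian smoothing [24].** Let $g:\mathbb R^n\to[\epsilon,1-\epsilon]$ be measurable, with $\epsilon>0$. Then $\bar g(y)=\mathbb E\,g(y+\sqrt\tau G)$ is smooth, and
$$\sqrt\tau\,|\nabla\bar g|\le\Phi'(\Phi^{-1}(\bar g))\le1.$$

**(F3) Green function bound.** If $f:V\to\mathbb R$ tends to zero at infinity and $\mu\ge0$ is finitely supported, then
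$$\Big(\sum_v\mu(v)f(v)\Big)^2\le C\,\mathcal E(\mu)\sum_v\sum_{i=1}^d\big(f(v+e_i)-f(v)\big)^2.$$
For finitely supported $f$, this follows from Cauchy–Schwarz and the bound $C(1+|x|)^{2-d}$ on the lattice Green function [25]. In general, apply that case to $\operatorname{sign}(f)(|f|-\delta)_+$ and let $\delta\downarrow0$.

**(F4) Local tests.** A *local test* is a measurable function on $\Omega$ that depends only on the configuration in some ball and takes values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. By martingale convergence,
$$\operatorname{ov}(P,Q)=\inf\{P(h)+Q(1-h):h\text{ is a local test}\}.$$

## C Proof of Theorem 3.1

**Step 1: tracking the LSI constant.** Write $\|H\|_p=(\mathbb EH^p)^{1/p}$ for all $p\ne0$. Let $W$ be a countable family of independent standard Brownian motions. Let $H\ge0$ be an integrable function of $W_s$, and put $H_r=\mathbb E[H\mid W_r]$ for $r\ge s$. We use Borell's inequality [14] in the form
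$$\|H_t\|_{-\theta}\ge\|H\|_{1-\beta}.\tag{1}$$
We include its derivation.

Put $p=p(r)=1-\beta r/s$. Then $p(s)=1-\beta$, $p(t)=-\theta$ and $p'=-(1-p)/r$. Suppose first that $H$ depends on finitely many coordinates, is bounded away from $0$ and $\infty$, and is smooth with bounded derivatives.

If $\gamma_r$ is the density of these coordinates, then both $\gamma_r$ and $H_r\gamma_r$ solve the heat equation. Integration by parts gives, for a fixed exponent $q$,
$$\partial_r\,\mathbb EH_r^q=\tfrac12q(1-q)\,\mathbb E\big[H_r^{q-2}|\nabla H_r|^2\big].$$
Therefore, whenever $p(r)\ne0$,
$$\frac d{dr}\log\|H_r\|_{p(r)}=\frac{1-p}{rp^2\,\mathbb EH_r^p}\left(\frac r2\,\mathbb E\frac{|\nabla (H_r^p)|^2}{H_r^p}-\operatorname{Ent}(H_r^p)\right).$$
This is nonnegative because $\gamma_r$ satisfies $r$-LSI. The norm extends continuously across $p=0$, so (1) follows.

Approximation in $L^1$ extends (1) to all $H$ bounded away from $0$ and $\infty$. For general $H$, apply it to $\min(H,1/\epsilon)+\epsilon$. This gives $\|H_t+\epsilon\|_{-\theta}\ge\|\min(H,1/\epsilon)\|_{1-\beta}$. Now let $\epsilon\downarrow0$ and use monotone convergence.

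**Step 2: erasing the labels.** Let $\Pi_r=\sum_{u\in U}\delta_{u+W_r^u}$. Let $h$ and $g$ be the densities of the absolutely continuous part of $\nu^r_{U'}$ with respect to $\nu_U^r$, at $r=s$ and $r=t$ respectively. Put $H=h(\Pi_s)$.

For every event $E$,
$$\nu_{U'}^t(E)\ge\big((h\nu_U^s)K_{t-s}\big)(E)=\mathbb E[H\mathbf 1_E(\Pi_t)].$$
Hence $g(\Pi_t)\ge\mathbb E[H_t\mid\Pi_t]$ almost surely. Conditional Jensen and (1) give
$$\|g(\Pi_t)\|_{-\theta}\ge\|H_t\|_{-\theta}\ge\|H\|_{1-\beta}\ge\operatorname{ov}(\nu_U^s,\nu_{U'}^s)^{1/(1-\beta)}.$$
The last step uses $h^{1-\beta}\ge\min(1,h)$. The left side equals $\exp(-D_{1+\theta}(\nu_U^t\|\nu_{U'}^t))$. Exchanging $U$ and $U'$ gives the other direction. ∎

## D Proof of Theorem 3.2

### D.1 Proof Sketch

We use four lemmas, proved in Appendices G–J. The first two trade the size of a change for the order of a moment.

An *$m$-spreading* of a finite set $S$ is a disjoint union $T=\bigcup_{v\in S}T_v\subset V\setminus S$, where each $T_v$ consists of $m$ distinct pairs $\{v+z,v-z\}$. Its *cost* is
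$$\Gamma=\sum_{v\in S}\sum_{x\in T_v}|x-v|^2.$$

**Lemma D.1 (Amplification).** Let $t>t_c$. All the laws $\nu_U^t$ are mutually absolutely continuous. Put $\ell(U)=d\nu_U^t/d\nu_V^t$. For every finite $S$, every integer $n\ge1$ and every $m$-spreading $T$ of $S$ with cost $\Gamma$, almost surely
$$L_S^{\,n}\le\ell(V+nS)^{-1},\qquad L_S^{-(2m+1)}\le e^{\Gamma/(2t)}L_{S\cup T}^{-1}.\tag{2}$$

For real $m\ge1$ and nonempty $S$, define
$$\Psi(m,S)=\min\{m^2\mathcal E(S),\ (m|S|)^{1+2/d}\}.$$
This is at least $1$ and increases with $m$. Also, $\Psi(am,S)\le a^2\Psi(m,S)$ for $a\ge1$.

**Lemma D.2 (Spreading).** For every integer $m\ge1$, every finite nonempty $S$ has an $m$-spreading of cost at most $C\Psi(m,S)$.

The other two lemmas estimate the overlap after an insertion. Call a bounded measurable $F:\Omega\to\mathbb R$ *admissible* if the following hold for every $\xi\in\Omega$.

- For each $n$, the map $(y_1,\dots,y_n)\mapsto F(\xi+\sum_j\delta_{y_j})$ is $C^1$ on $\mathbb R^{dn}$, with gradient of Euclidean norm at most $1$.
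- $F(\xi+\delta_y)\to F(\xi)$ as $|y|\to\infty$.

If $F$ is admissible, so is $F(\cdot+\eta)$ for each finite configuration $\eta$.

**Lemma D.3 (Screening).** Let $s>t_c$ and let $F$ be admissible. For every finite multiset $A$ of sites and every finitely supported $\mu\ge0$,
$$\Big|\sum_a\mu(a)\big(\nu^s_{V+A+a}(F)-\nu^s_{V+A}(F)\big)\Big|\le C\sqrt{\mathcal E(\mu)}.\tag{3}$$
Moreover, for every finite set $S$,
$$|\nu^s_{V+S}(F)-\nu^s_V(F)|\le C\sqrt{\mathcal E(S)}.\tag{4}$$

**Lemma D.4 (Smoothing).** Let $s,\tau>0$. For every local test $h$, the functions $\sqrt\tau K_\tau h$ and $\sqrt\tau\,\Phi^{-1}(K_\tau h)$ are admissible. If $|\nu_U^s(F)-\nu_{U'}^s(F)|\le w$ for all admissible $F$, then
$$\operatorname{ov}(\nu_U^{s+\tau},\nu_{U'}^{s+\tau})\ge e^{-C(1+w^2)}.$$

Screening, smoothing and recuperation together bound the cost of insertions. The first inequality in (2) converts this into positive moments of $L_S$. A second use of recuperation reverses the direction, and the second inequality in (2) raises the order.

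### D.2 Formal Proof

Let $t_0=(t_c+t)/2$, and let $t_0<t_1<t_2<t_3=t$ be a geometric progression. Theorem 3.1 applies to consecutive levels with a common $\theta>0$. We write $\mathbb E_j$ for expectation at level $t_j$, with likelihood ratios taken at that level.

**Step 1: means of admissible functions.** For a finite multiset $A$, put
$$w(A)=\sup_{F\text{ admissible}}\big|\nu^{t_0}_{V+A}(F)-\nu^{t_0}_V(F)\big|.$$
Conditioning on the points generated by $A$ shows that $w(A+A')\le w(A)+w(A')$. If $A=(a_i)$ and $A'=(a_i')$ have equal size, using the same Gaussians for both shows that
$$|w(A)-w(A')|\le\Big(\sum_i|a_i-a_i'|^2\Big)^{1/2}.$$

Let $T$ be the spreading given by Lemma D.2. These two properties and (4) imply
$$w(2mS)\le Cm\sqrt{\mathcal E(S)},\qquad w(T)\le C(m|S|)^{1/2+1/d},\qquad |w(T)-w(2mS)|\le\sqrt\Gamma.$$
Since $\Gamma\le C\Psi(m,S)$, both $w(2mS)$ and $w(T)$ are at most $C\sqrt{\Psi(m,S)}$. We also have $w(S)^2\le C\mathcal E(S)\le C\Psi(m,S)$. Thus
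$$w(2mS)^2+w(S\cup T)^2\le C\Psi(m,S).\tag{5}$$

**Step 2: positive moments.** Apply Lemma D.4 from $t_0$ to $t_1$, and then Theorem 3.1 from $t_1$ to $t_2$. For every $A$ this gives
$$\log\mathbb E_2\,\ell(V+A)^{-\theta}=\theta D_{1+\theta}(\nu_V^{t_2}\|\nu_{V+A}^{t_2})\le C(1+w(A)^2).$$
By (2),
$$\log\mathbb E_2L_S^{\,n\theta}\le C(1+w(nS)^2).\tag{6}$$
Given $\lambda\ge1$, take $m=\lceil\lambda/\theta\rceil$ and $n=2m$. Data processing, Jensen's inequality and (5) yield
$$\log\mathbb E_3L_S^\lambda\le\log\mathbb E_2L_S^\lambda\le C\Psi(\lambda,S).\tag{7}$$

**Step 3: one negative moment.** Let $S'$ be any finite set. Take $n=\lceil2/\theta\rceil$ in (6) and use $w(nS')\le nw(S')$. This gives $\log\mathbb E_2L_{S'}^2\le C(1+w(S')^2)$.

Any probability density $L$ satisfies $L\le\min(1,L)^{1/2}\max(1,L)$. By Cauchy–Schwarz,
$$\mathbb E\min(1,L)\ge\frac1{1+\mathbb EL^2}.$$
We can therefore apply Theorem 3.1 from $t_2$ to $t_3$ and obtain
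$$\log\mathbb E_3L_{S'}^{-\theta}\le C(1+w(S')^2).\tag{8}$$

**Step 4: all negative moments.** Combine (2), (5) and (8) with $S'=S\cup T$:
$$\log\mathbb E_3L_S^{-(2m+1)\theta}\le\frac{\theta\Gamma}{2t}+C\big(1+w(S\cup T)^2\big)\le C\Psi(m,S).$$
Taking $m=\lceil\lambda/\theta\rceil$ gives, for every $\lambda\ge1$,
$$\log\mathbb E_3L_S^{-\lambda}\le C\Psi(\lambda,S).\tag{9}$$

The two divergences of order $\alpha$ are $(\alpha-1)^{-1}\log\mathbb E_3L_S^\alpha$ and $(\alpha-1)^{-1}\log\mathbb E_3L_S^{1-\alpha}$. For $\alpha\ge2$, (7) and (9) bound both by $C\Psi(\alpha,S)/\alpha$, as claimed. Monotonicity in $\alpha$ covers $1\le\alpha<2$. ∎

## E Proof of Theorem 3.3 and Corollary 3.4

**Part 1.** It suffices to treat $\alpha=1$. Define
$$\phi(x)=\sum_{u\in S}(1+|x-u|)^{2-d},\qquad\psi(x)=\sum_{u\in S}(1+|x-u|)^{1-d}.$$
Then $|\nabla\phi|\le(d-2)\psi$ almost everywhere. The standard convolution bound
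$$\sum_{v\in V}(1+|v|)^{1-d}(1+|v-x|)^{1-d}\le C(1+|x|)^{2-d}$$
gives $\sum_v\psi(v)^2\le C\mathcal E(S)$. Splitting $S$ according to whether $|u-v|>2|z|$ gives
$$\psi(v+z)\le2^{d-1}\psi(v)+C(1+|z|)\,\mathbf 1\{\operatorname{dist}(v,S)\le2|z|\}.\tag{10}$$
For a given $z$, the indicator is nonzero for at most $C|S|(1+|z|)^d$ sites $v$.

For $\delta>0$, let $Y(\xi)=\int(\phi-\delta)_+\,d\xi$. The integrand has compact support. Let $U$ be either $V$ or $V-S$. We apply (F1) to each point, then (10), and then $\log\mathbb Ee^R\le\mathbb E[Re^R]$ for $R\ge0$. For $|\epsilon|$ below a small constant, this gives
$$\begin{aligned}\log\nu_U^t\big(e^{\epsilon(Y-\nu_U^t(Y))}\big)&\le C\epsilon^2\sum_v\psi(v)^2+C\epsilon^2|S|\,\mathbb E\Big[(1+|G|)^{d+2}e^{C\epsilon^2(1+|G|)^2}\Big]\\&\le C\epsilon^2\mathcal E(S).\end{aligned}$$
As $\delta\downarrow0$,
$$\nu_V^t(Y)-\nu^t_{V-S}(Y)\ \uparrow\ \sum_{v\in S}\mathbb E\phi(X_v)\ge2^{2-d}\,\mathbb P(\sqrt t|G|\le1)\,\mathcal E(S).$$
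Use the entropy inequality $D_1(P\|Q)\ge P(f)-\log Q(e^f)$ with $f=\pm\epsilon Y$ and $\epsilon>0$. It bounds both divergences below by $(c\epsilon-C\epsilon^2)\mathcal E(S)$. A small fixed $\epsilon$ proves part 1.

**Part 2.** Let $r\ge C_0k^{1/d}$, where $C_0$ is large enough that $S_k\subset B(r/2)$. Now put
$$\phi(x)=r(2r-|x|)_+,\qquad Y=\int\phi\,d\Pi,\qquad Z_\pm=\frac{e^{\pm Y}}{\mathbb Ee^{\pm Y}}.$$
Independence, Jensen's inequality and (F1) give
$$\mathbb EZ_\pm^2\le\prod_{v\in V}\mathbb E\exp\big(Cr^2\mathbf 1\{|X_v|\le2r\}\big)\le e^{Cr^{d+2}}.\tag{11}$$
For the last step, bound each factor with $|v|\le C_1r$ by $e^{Cr^2}$. If $C_1$ is large, each remaining factor is at most $1+Ce^{-c|v|^2}$.

For $v\in S_k$, we have $\phi(X_v)\ge r^2$ unless $\sqrt t|G_v|>r/2$. Also,
$$\mathbb E[Z_\pm L_{S_k}]=\prod_{v\in S_k}\big(\mathbb Ee^{\pm\phi(X_v)}\big)^{-1}.$$
After increasing $C_0$ if necessary, we obtain
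$$\mathbb E[Z_+L_{S_k}]\le e^{-ckr^2},\qquad\mathbb E[Z_-L_{S_k}]\ge e^{ckr^2}.\tag{12}$$

For $q<0$ or $q\ge2$, Jensen's inequality and Cauchy–Schwarz give
$$\big(\mathbb E[Z_\pm L_{S_k}]\big)^q\le\big(\mathbb E[Z_\pm L_{S_k}^{q/2}]\big)^2\le\mathbb EZ_\pm^2\;\mathbb EL_{S_k}^q.$$
Hence, for $\lambda\ge2$,
$$\log\mathbb EL_{S_k}^{\pm\lambda}\ge c\lambda kr^2-Cr^{d+2}.$$
Choose $r^d=c\lambda k/(2C)$. This is allowed once $\lambda$ exceeds a constant $\lambda_0\ge 2$ independent of $k$. The right side is then a constant multiple of $(\lambda k)^{1+2/d}$, which proves part 2 for $\alpha\ge\lambda_0+1$. For smaller $\alpha$, use part 1 and $\mathcal E(S_k)\ge ck^{1+2/d}$. ∎

**Proof of Corollary 3.4.** The first claim follows from Theorems 2.3 and 3.2. By (7), (9) and Markov's inequality,
$$\mathbb P(|\log L_0|\ge x)\le2\exp(C\lambda^{1+2/d}-\lambda x)\qquad(\lambda\ge1).$$
Taking $\lambda=(x/(2C))^{d/2}$ gives the upper bound.

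For the lower bound, take $k=1$ in (12). By Markov's inequality, the event $E=\{L_0\le2e^{-cr^2}\}$ satisfies $\mathbb E[Z_+\mathbf 1_E]\ge1/2$. Cauchy–Schwarz and (11) then give $\mathbb P(E)\ge\frac14e^{-Cr^{d+2}}$. Choose $r$ with $cr^2=x+\log2$. ∎

## F Proof of Theorem 3.5

**Upper bound.** Let $\phi(x)=\min\{1,(2-|x|/r)_+\}$. The statistic $\int\phi\,d\Pi$ differs from $\Pi(B(r))$ by a function of the exterior, so its variance bounds the expected conditional variance. By independence and the Poincaré inequality, that variance is at most $tr^{-2}\,\mathbb E\Pi(B(2r))\le Cr^{d-2}$.

**Lower bound.** Fix $s\in(t_c,t)$. Let $\mu$ be the uniform probability measure on $V\cap B(r/2)$, so that $\mathcal E(\mu)\le Cr^{2-d}$. Insert $k$ independent sites with law $\mu$, and let $\tilde\nu^s$ and $\tilde\nu^t$ be the resulting mixture laws.

Applying (3) to one insertion at a time gives
$$|\tilde\nu^s(F)-\nu_V^s(F)|\le Ckr^{1-d/2}$$
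for all admissible $F$. Take $F=\sqrt{t-s}\,K_{t-s}h$ for a local test $h$. Lemma D.4 and (F4) then give $\mathrm{TV}(\tilde\nu^t,\nu^t_V)\le Ckr^{1-d/2}$.

Choose $k=\lfloor c_0r^{d/2-1}\rfloor$, with $c_0$ small enough that this distance is at most $1/4$. For large $r$, all $k$ extra points lie in $B(r)$ with probability at least $3/4$.

Let $N$ be any measurable predictor, and put
$$E=\big\{\xi:\ |\xi(B(r))-N(\xi|_{B(r)^c})|<k/2\big\}.$$
Adding $k$ points inside $B(r)$ moves every configuration in $E$ out of $E$. Hence $\nu^t_V(E)+\tilde\nu^t(E)\le5/4$. Since $\tilde\nu^t(E)\ge\nu_V^t(E)-1/4$, we get $\nu_V^t(E)\le3/4$. The mean square error of $N$ is therefore at least $k^2/16\ge cr^{d-2}$. ∎

## G Proof of Lemma D.1

**Equivalence.** Apply Theorem 2.3 at some $s\in(t_c,t)$, and then Theorem 3.1. It follows that $\nu^t_{V-S}$ and $\nu_V^t$ are equivalent for every finite $S$. Adding an independent point to both processes preserves equivalence. Applied to $V-\{a\}$ and $V$, this shows that $\nu_V^t$ and $\nu^t_{V+a}$ are equivalent. Induction gives the claim for all datasets.

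**Densities in a ball.** Fix a ball $B$. Let $f_u$ be the density of $\mathcal N(u,tI_d)$, and let $q_u=\int_{B^c}f_u$. We treat repeated sites as distinct elements. With respect to $\sum_n dy_1\cdots dy_n/n!$, the restriction to $B$ of the process with dataset $U$ has density
$$Z_U(y_1,\dots,y_n)=\sum_{\substack{\varphi:[n]\to U\\\text{injective}}}\ \prod_{j=1}^nf_{\varphi(j)}(y_j)\prod_{u\in U\setminus\operatorname{im}\varphi}q_u.$$
This is positive and finite. By martingale convergence, $Z_U/Z_V\to\ell(U)$ almost surely as $B\uparrow\mathbb R^d$ along integer radii.

We claim that for all sites $a,b,v$ and all $z\in V$,
$$Z_{U+a+b}\,Z_U\le Z_{U+b}\,Z_{U+a},\tag{13}$$
$$Z_{U+v}^2\le e^{|z|^2/t}\,Z_{U+\{v+z\}}\,Z_{U+\{v-z\}}.\tag{14}$$

**Proof of (13).** A term on the left is a pair of injections $\varphi:[n]\to U+a+b$ and $\chi:[n]\to U$. Form the bipartite multigraph with red edges $\{j,\varphi(j)\}$ and blue edges $\{j,\chi(j)\}$. Each vertex has at most one edge of each color, and the new elements $a,b$ have no blue edge.

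The component of $a$ is therefore a single vertex or an alternating path that starts with a red edge. Every later site on this path is entered along a blue edge, so the path avoids $b$.

Swap the colors on this component. The result is a red injection into $U+b$ and a blue injection into $U+a$. The uncolored graph has not changed, so the operation can be undone and is injective.

The weight is also unchanged. The factors $f$ depend only on the uncolored graph. The exponent of $q_u$ equals the number of the two datasets that contain $u$, minus the degree of $u$, and both quantities are preserved. This proves (13).

**Proof of (14).** Separating the terms according to whether the new element is used gives
$$Z_{U+v}(y)=Z_U(y)\int_{B^c}f_v+\sum_jf_v(y_j)\,Z_U\big((y_i)_{i\ne j}\big).$$
This is the integral of $f_v$ against a nonnegative measure that does not depend on $v$. Since $f_v^2=e^{|z|^2/t}f_{v+z}f_{v-z}$, Cauchy–Schwarz gives (14).

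**Conclusion.** Both inequalities pass to the limits $\ell$. Put $I_U(a)=\ell(U+a)/\ell(U)$. By (13), this ratio does not increase as $U$ grows. Telescoping gives
$$\frac{\ell(U+A)}{\ell(U)}\le\prod_{a\in A}I_U(a)\le\frac{\ell(U)}{\ell(U-A)},\tag{15}$$
where the second inequality requires $A\subset U$.

With $U=V$, we get $\ell(V+nS)\le\prod_{v\in S}I_V(v)^n\le L_S^{-n}$. With $U=V-S$, we apply (14) to each pair in the spreading and get
$$L_S^{-2m}\le\prod_{v\in S}I_U(v)^{2m}\le e^{\Gamma/(2t)}\prod_{x\in T}I_U(x)\le e^{\Gamma/(2t)}\frac{L_S}{L_{S\cup T}}.$$
These are the two inequalities in (2). ∎

## H Proof of Lemma D.2

Let $Q(v,r)=\{x\in V:\|x-v\|_\infty\le r\}$. For $v\in S$, let $r_v$ be the least integer $r\ge0$ such that
$$(2r+1)^d\ge8m\,|S\cap Q(v,2r)|.$$
Put $n_v=|S\cap Q(v,2r_v)|$. Then $r_v\ge1$, and minimality gives
$$r_v^d\le(2r_v-1)^d<8mn_v.\tag{16}$$

We choose the sets $T_v\subset Q(v,r_v)$ in nondecreasing order of $r_v$. An earlier set $T_u$ can meet $Q(v,r_v)$ only if $u\in Q(v,2r_v)$. Counting the sites of $S$ as well, at most $(2m+1)n_v\le3mn_v$ sites of this cube are unavailable.

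The cube contains $((2r_v+1)^d-1)/2$ disjoint symmetric pairs. This integer is at least $4mn_v-\frac12$, and hence at least $4mn_v$. So at least $m$ pairs are free, and the construction succeeds.

The cost satisfies $\Gamma\le2md\sum_vr_v^2$. By (16), $r_v^2\le(8m|S|)^{2/d}$, and also
$$r_v^2\le8mn_vr_v^{2-d}\le Cm\sum_{u\in S}(1+|u-v|)^{2-d}.$$
Summing each of these bounds over $v\in S$ gives $\Gamma\le C\Psi(m,S)$. ∎

## I Proof of Lemma D.3

We work at level $s$ throughout.

**Step 1: the reverse second moment.** Choose a level between $t_c$ and $s$. Theorems 2.3 and 3.1 give a single $\theta'>0$ such that $\mathbb EL_{S'}^{-\theta'}<\infty$ for every finite $S'$. Apply the second inequality in (2) with $S=\{0\}$ and $(2m+1)\theta'\ge1$. It follows that
$$\kappa:=e^{1/s}\,\mathbb EL_0^{-1}<\infty.$$

**Step 2: a Dirichlet energy bound.** Put $f(v)=\nu^s_{V+v}(F)-\nu_V^s(F)$. By admissibility and bounded convergence, $f(v)\to0$ as $|v|\to\infty$.

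Let $\partial_iF(\xi,y)$ be the $i$th partial derivative of $y\mapsto F(\xi+\delta_y)$. Then
$$f(v+e_i)-f(v)=\int_0^1\mathbb E\,\partial_iF\big(\Pi,\ v+\rho e_i+\sqrt sG\big)\,d\rho.$$
The argument of $\partial_iF$ has law $P=\nu_V^s\otimes\mathcal N(v+\rho e_i,sI_d)$. We compare it with
$$Q=\nu^s_{V-\{v\}}\otimes\mathcal N(v,sI_d),$$
which is the law of $(\Pi-\delta_{X_v},X_v)$. By translation invariance,
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=e^{\rho^2/s}\,\mathbb EL_0^{-1}\le\kappa.$$
Cauchy–Schwarz therefore gives
$$\big(f(v+e_i)-f(v)\big)^2\le\kappa\,\mathbb E\big[\partial_iF(\Pi-\delta_{X_v},X_v)^2\big].$$

All the derivatives on the right are now derivatives of $F$ at the same configuration $\Pi$. By admissibility, every finite sum of their squares is at most $1$. Hence
$$\sum_{v,i}\big(f(v+e_i)-f(v)\big)^2\le\kappa.$$
Fact (F3) now proves (3) for empty $A$. For general $A$, condition on the configuration $\eta$ generated by $A$ and apply this case to $F(\cdot+\eta)$.

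**Step 3: inserting a whole set.** Let $A_\rho$ contain each element of $S$ independently with probability $\rho$. Put $g(\rho)=\mathbb E\,\nu^s_{V+A_\rho}(F)$. Differentiating this polynomial gives, for $\rho<1$,
$$g'(\rho)=\frac1{1-\rho}\,\mathbb E\sum_{a\in S\setminus A_\rho}\big(\nu^s_{V+A_\rho+a}(F)-\nu^s_{V+A_\rho}(F)\big).$$
We have $\mathbb E\,\mathcal E(S\setminus A_\rho)\le(1-\rho)\mathcal E(S)$. So (3) and Jensen's inequality give
$$|g'(\rho)|\le C\sqrt{\frac{\mathcal E(S)}{1-\rho}}.$$
Integrating over $[0,1]$ proves (4). ∎

## J Proof of Lemma D.4

Let $h$ be a local test that depends on the ball $B$. For fixed $\xi$, the map $y\mapsto K_\tau h(\xi+\sum_j\delta_{y_j})$ is the Gaussian smoothing of
$$z\mapsto\int h\Big(\zeta+\sum_j\delta_{z_j}\Big)K_\tau(\xi,d\zeta).$$
So (F2) gives the required gradient bounds for both functions in the lemma. Moreover,
$$|K_\tau h(\xi+\delta_y)-K_\tau h(\xi)|\le\mathbb P(y+\sqrt\tau G\in B)\to0\qquad\text{as }|y|\to\infty.$$
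Since $h$ is bounded away from $0$ and $1$, both functions are bounded, and hence admissible.

Put $F=\sqrt\tau\,\Phi^{-1}(K_\tau h)$. Its conditional expectation given finitely many labeled points is a $1$-Lipschitz function of those points. The Poincaré inequality and martingale convergence show that $\operatorname{Var}(F)\le s$ under both $\nu_U^s$ and $\nu_{U'}^s$.

By hypothesis, either $\nu_U^s(F)\ge-w/2$ or $\nu_{U'}^s(F)\le w/2$. In the first case, Chebyshev's inequality gives
$$\nu_U^{s+\tau}(h)=\nu_U^s\big(\Phi(F/\sqrt\tau)\big)\ge\frac12\,\Phi\Big(-\frac{w/2+\sqrt{2s}}{\sqrt\tau}\Big)\ge e^{-C(1+w^2)}.$$
In the second case, the same bound holds for $\nu_{U'}^{s+\tau}(1-h)$. Taking the infimum over $h$ in (F4) completes the proof. ∎
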